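# Privacy Amplification by Iteration without Convexity: Sharp Bounds for Clipped Local Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether hidden steps of noisy, clipped gradient descent protect a record used earlier when the losses are arbitrary. Let each step have clipped displacement at most $c$ and Gaussian noise of standard deviation $\sigma$, and let the record change one update by at most $\Delta$. We prove that after $T$ steps the output satisfies Gaussian differential privacy with parameter $O\big(\frac{\Delta}{\sigma}\min\{1,T^{-1/2}+c/\sigma\}\big)$, which is optimal for $\Delta\le2\sigma$. No convexity, smoothness or bounded domain is needed, and the bound is dimension-free. As $T\to\infty$, the best possible $\epsilon$ tends to $(1+o(1))\frac{c\Delta}{\sigma^2}(\log\log\frac1\delta)^2$, where $o(1)$ refers to $\delta\to0$. For $K$ rounds of distributed training over $\tau$ batches in a fixed order, the required noise falls from order $\sqrt K$ to $\sqrt{K/\tau}+K^{1/4}$. We also obtain a sharp certificate for unlearning by noisy fine-tuning.

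## I. Introduction

Learning algorithms seldom publish every iterate. A company releases a final model, and an agent in a network transmits only the outcome of several local steps. Feldman et al. [2] showed that the hidden steps improve privacy: $T$ noisy nonexpansive steps divide the Rényi divergence caused by an earlier record by $T$. This *amplification by iteration*, like its refinements [3], [4], relies on convex smooth losses.

Results for nonconvex losses assume a bounded domain [5], Hölder gradients [6], or smoothness and weak convexity [7]. With clipping, the bound of [7] on unbounded domains is within a constant factor of composition. Annamalai [8] constructed a nonconvex loss for which hiding the iterates brings no gain.

Cebere, Bellet and Papernot [9] audited a record that is used once and followed by an adversarial loss. They saw no amplification for large batches. For small batches, the measured privacy loss decayed and then appeared to level off. Whether this decay holds for all losses, and where it stops, was left open. The same question arises in certified unlearning by clipped noisy fine-tuning [10], where the known certificate needs a minimum noise level however long the fine-tuning runs [11].

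Our starting point is LT-ADMM-DP, the distributed method of Ren et al. [1]. Its agents take several hidden local steps, clipping each minibatch gradient *as a whole* before adding noise. A single ball therefore contains both the influence of a record and every later gradient step, whatever the loss. Ren et al. use this ball to bound sensitivity. We use it to limit how well later steps can preserve information against the noise. Our contributions are as follows.

- We prove amplification by iteration for arbitrary losses. Up to a universal constant, the convex bound holds with $T$ replaced by $\min\{T,\sigma^2/c^2\}$.
- We prove a matching lower bound and determine the limiting $(\epsilon,\delta)$ curve as $\delta\to0$, including its leading constant.
- We deduce polynomially smaller noise for local training with public, fixed-order batches.
- For unlearning, we replace the factor $\log(1/\delta)/\epsilon^2$ in the noise variance by $(\log\log(1/\delta))^2/\epsilon$.

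The proofs use Gross's hypercontractivity argument [12], its entropic dual [13], and the classical Duhamel expansion. Total variation bounds for such chains can be obtained by reflection coupling [14], but they do not give a small $\delta$. Our lower bounds start from the repelling threshold loss of [9]. The new ingredients are the entropy inequality of Lemma 5 and the analysis of a moving threshold that matches it.

Section II sets up the problem and Section III describes the algorithm. Section IV states the main estimate, and Section V derives the privacy guarantees. Section VI gives lower bounds and a comparison, and Section VII concludes.

## II. Problem Formulation and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\varphi_t$ for the density of $\mathcal N(0,t)$. Relative entropy and Rényi divergence are $\mathrm{KL}$ and $D_\alpha$. The letter $C$ denotes a universal constant that may change between occurrences.

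### B. Problem formulation

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. A *clipped chain* started at $x$ is
$$X_1=x+\sigma\xi_1,\qquad X_{t+1}=A_t(X_t)+b_t(X_t)+\sigma\xi_{t+1},\quad 1\le t<T, \tag{1}$$
subject to two assumptions.

**Assumption 1.** Each map $A_t:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz.

**Assumption 2.** Each drift $b_t:\mathbb R^d\to\mathbb R^d$ is measurable, and $\|b_t(z)\|\le c$ for all $z$.

The drift is a clipped gradient step on any loss. The map $A_t$ covers translations and weight decay. The point $x$ is the iterate just after the sensitive record is used, before noise is added. Changing that record replaces $x$ by some $y$ with $\|x-y\|\le\Delta$, and leaves all later maps and drifts unchanged.

The problem is to determine how distinguishable the two laws of $X_T$ can be. Throughout,
$$\kappa=c/\sigma,\qquad \chi=c\Delta/\sigma^2,\qquad L=\log(1/\delta).$$

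### C. Differential privacy

**Definition 1.** A pair of laws $(P,Q)$ is $(\epsilon,\delta)$-DP if $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$. It is $\mu$-GDP (Gaussian DP) if $P(S)\le\Phi(\Phi^{-1}(Q(S))+\mu)$ for all $S$. Both conditions must also hold with $P$ and $Q$ exchanged. An algorithm has either property if its output laws have it whenever one record is replaced.

**Lemma 1** ([15]). A Gaussian mechanism with sensitivity $\Delta$ and noise level $\sigma$ is $(\Delta/\sigma)$-GDP. Post-processing preserves GDP. An adaptive composition of $\mu_k$-GDP mechanisms is $(\sum_k\mu_k^2)^{1/2}$-GDP. Finally, $\mu$-GDP implies $D_\alpha\le\alpha\mu^2/2$ for all $\alpha>1$.

**Lemma 2** ([16], [2]). For every $\alpha>1$, the laws at time $t$ of two chains (1) with the same maps $A_1,A_2,\dots$ satisfy:

(a) $D_\alpha\le\alpha a^2t/(2\sigma^2)$, if they have the same start and their drifts differ pointwise by at most $a$;

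(b) $D_\alpha\le\alpha\|x-y\|^2/(2\sigma^2t)$, if they have zero drift and start at $x$ and $y$.

## III. Algorithm Design

We modify the method of [1] in two ways. Each agent $i$ splits its data into fixed batches $\mathcal B_i^0,\dots,\mathcal B_i^{\tau-1}$ and visits them in order. It also adds a closing noise before it transmits, which protects the last batches and doubles the noise variance of a round.

Let $\mathrm{Clip}_\zeta(g)=\zeta g/(\zeta+\|g\|)$, as in [1]. Hard clipping works equally well. Let $g_i^t$ be the average gradient over $\mathcal B_i^t$, and let $\mathcal N_i$ be the set of neighbors of $i$. Every $e$ below is a fresh draw from $\mathcal N(0,\sigma_e^2I)$.

> **Algorithm 1** (fixed-order local training)
>
> **Input:** stepsizes $\gamma,\beta$, penalty $\rho$, and data-independent $x_{i,0},z_{ij,0}$.
>
> For $k=0,\dots,K-1$, each agent $i$ does the following.
> 1. Set $\phi^0=x_{i,k}$ and $u=\beta\big(\rho|\mathcal N_i|x_{i,k}-\sum_{j\in\mathcal N_i}z_{ij,k}\big)$.
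> 2. For $t=0,\dots,\tau-1$, set $\phi^{t+1}=\phi^t-u-\gamma\big(\mathrm{Clip}_\zeta(g_i^t(\phi^t))+e\big)$.
> 3. Set $x_{i,k+1}=\phi^\tau+\gamma\sqrt\tau\,e$.
> 4. Exchange messages and set $z_{ij,k+1}=\frac12z_{ij,k}-\frac12(z_{ji,k}-2\rho x_{j,k+1})$.

The ADMM correction $u$ is frozen during a round, so it acts as a translation. The local steps therefore form a clipped chain with $c=\gamma\zeta$, $\sigma=\gamma\sigma_e$ and $\Delta=2\gamma\zeta$.

Clipping the whole batch gives $\kappa=\Delta/(2\sigma)$, so $\kappa$ is small whenever a single step is private. Per-example clipping in batches of size $m$ also fits (1), with $\Delta=2\gamma\zeta/m$. In that case a single step can be private while $\kappa$ is large.

## IV. Amplification Analysis

Our main estimate bounds how fast the probability of an output event can change with the starting point. It is proved in the Appendix.

**Theorem 1.** Let Assumptions 1 and 2 hold. For a set $S$ of positive Lebesgue measure, put $\Lambda(x)=-\log\Pr[X_T\in S]$, where the chain starts at $x$. Then, for every $x$ and every integer $1\le t\le T$,
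$$\sigma\|\nabla\Lambda\|\le\Big((2\Lambda/t)^{1/4}+\sqrt\kappa\,(\log t+3)\Big)^2. \tag{2}$$
Moreover,
$$\sigma\|\nabla\Lambda\|\le C\Big(\sqrt{\Lambda/T}+\kappa\log^2(2+\Lambda)\Big). \tag{3}$$

**Remark 1.** A single Gaussian step gives $\sigma\|\nabla\Lambda\|\le\sqrt{2\Lambda}$, and a chain without drift gives $\sqrt{2\Lambda/T}$. The extra cost of an arbitrary loss grows only as $\log^2\Lambda$, which is the source of the iterated logarithm below. Inequality (2) yields the sharp leading constant, while (3) has no factor $\log t$.

## V. Privacy Analysis

**Theorem 2.** Let $P$ and $Q$ be the laws of $X_T$ for the same clipped chain started at $x$ and at $y$, where $\|x-y\|\le\Delta$.

(i) The pair is $\mu$-GDP with
$$\mu=\frac\Delta\sigma\min\big\{1,\;C(T^{-1/2}+\kappa)\big\}. \tag{4}$$

(ii) Let $\epsilon>0$ and $t=\lceil2(L+\epsilon)/\kappa^2\rceil$. The pair is $(\epsilon,\delta)$-DP if $T\ge t$ and
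$$\epsilon\ge\chi\min\big\{(\log t+4)^2,\;C\log^2(2+L+\epsilon)\big\}. \tag{5}$$

*Proof.* Fix $S$ and write $U=e^{-\Lambda}$. We may assume that neither $S$ nor its complement is a null set.

*Step (i).* Put $M=T^{-1/2}+\kappa$. Where $U\le1/2$, we have $\log^2(2+\Lambda)\le C\sqrt\Lambda$. Hence (3) gives
$$\sigma\|\nabla U\|\le CM\,U\sqrt{\log(1/U)}\le CM\,\varphi_1(\Phi^{-1}(U)).$$
The second inequality follows from continuity and $\varphi_1(\Phi^{-1}(u))\sim u\sqrt{2\log(1/u)}$ as $u\to0$. Where $U\ge1/2$, apply the same argument to the complement of $S$. Thus $\Phi^{-1}\circ U$ is $(CM/\sigma)$-Lipschitz, which gives the second term of (4). The first term is Lemma 1.

*Step (ii).* There is nothing to prove if $P(S)\le\delta$, so let $\Lambda(x)<L$. By (2), (3) and (5), $\|\nabla\Lambda\|\le\epsilon/\Delta$ wherever $\Lambda\le L+\epsilon$. Moving from $x$ toward $y$, the function $\Lambda$ therefore needs a distance of at least $\Delta$ to increase by $\epsilon$. Hence $P(S)\le e^\epsilon Q(S)$. The other direction is symmetric. ∎

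**Theorem 3.** For arbitrary differentiable losses and any graph, the entire transcript of Algorithm 1 is $\mu$-GDP with
$$\mu=C\sqrt K\,\frac{\zeta}{\sigma_e}\Big(\frac1{\sqrt\tau}+\frac\zeta{\sigma_e}\Big). \tag{6}$$
Unmodified DP-SGD that makes $K$ passes over $\tau$ batches in a fixed order, and releases only its last iterate, is $\mu$-GDP with
$$\mu=\frac\Delta\sigma\Big(1+C\sqrt K\,(\tau^{-1/2}+\kappa)\Big),$$
under either batch or per-example clipping.

*Proof.* Let the replaced record lie in $\mathcal B_i^j$, and condition on the transcript before round $k$. The outputs of the other agents and the iterate $\phi^j$ of agent $i$ have the same joint law under both datasets, so we may reveal them too.

Step $j$ produces two points within distance $2\gamma\zeta$ before noise. The rest of the round is one clipped chain with $T\ge\tau$, since the closing noise equals $\tau$ steps with zero drift. The variables $z$ are functions of the variables $x$. Applying (4) and composing over the rounds gives (6).

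For DP-SGD, reveal the iterate just before each use of the record. This cuts the run into $K-1$ clipped chains of length $\tau$ and one final chain. Apply (4) to each and compose. ∎

We next consider the unlearning method of [10]. It projects the model onto a ball of radius $R$ and then takes noisy clipped steps on the retained data, with weight decay $\lambda\in[0,1/\gamma]$. Condition on the batches. The runs from any two initial models are then the same clipped chain, with $A_t(z)=(1-\gamma\lambda)z$ and $\Delta=2R+2c$. Theorem 2(ii) gives the following.

**Corollary 1.** Clipped noisy fine-tuning certifies $(\epsilon,\delta)$-unlearning for arbitrary losses if
$$\sigma^2\ge\frac{C\,c\Delta}{\epsilon}\log^2(2+L+\epsilon)\qquad\text{and}\qquad T\ge\frac{2(L+\epsilon)\sigma^2}{c^2}.$$

Without weight decay, and for $\epsilon\le1$, the certificate in [10], [11] requires $\sigma^2$ of order at least $cRL/\epsilon^2$ for every $T$. Corollary 1 goes below this level by running longer.

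## VI. Lower Bounds and Comparison

**Theorem 4.** Fix any $T$, and consider clipped chains on $\mathbb R$ in which every $A_t$ is the identity, with starting points at distance $\Delta$.

(i) If $\Delta\le2\sigma$ and all these chains are $\mu$-GDP, then
$$\mu\ge\frac\Delta\sigma\max\big\{T^{-1/2},\,e^{-4}\min(1,\kappa)\big\}.$$

(ii) Let $B=1+\kappa^2+\chi+\log(1+1/\chi)$. For each $\eta\in(0,1/10]$ there is $C_\eta$, depending only on $\eta$, with the following property. If all these chains are $(\epsilon,\delta)$-DP, then
$$\sqrt{\epsilon/\chi}\ge(1-3\eta)\log\frac{L}{C_\eta B}. \tag{7}$$

The proof is in the Appendix. Let $\epsilon_T(\delta)$ be the least $\epsilon$ valid for all clipped chains of length $T$. It is nonincreasing in $T$ by post-processing. Combining (5) and (7) determines its limit.

**Corollary 2.** For all fixed $c,\Delta,\sigma>0$,
$$\lim_{T\to\infty}\epsilon_T(\delta)=(1+o(1))\,\frac{c\Delta}{\sigma^2}\Big(\log\log\frac1\delta\Big)^2\qquad(\delta\to0).$$

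**Remark 2.** The lower bounds use zero drift or the drifts $c\,\mathrm{sign}(z-z_t)$. The latter are the pointwise limits, as $a\to\infty$, of clipped steps on the smooth losses $-a\sqrt{a^{-2}+(z-z_t)^2}$, and the output laws converge in total variation. Records with losses $\pm az$ in the first batch attain the sensitivity $\Delta$ in the same limit. Theorem 4 therefore also constrains any guarantee for one pass of fixed-order DP-SGD that holds for all smooth losses.

**Remark 3.** These results account for the observations of [9]. With per-example clipping, batch size $m$ and noise $\sigma_e=z\zeta/m$, we have $\kappa=m/z$. For $z\ge1$, the optimal GDP parameter of a record used once has order
$$z^{-1}\min\{1,\;T^{-1/2}+m/z\}.$$
It improves by more than a constant factor only when $m\ll z$, and it levels off after about $(z/m)^2$ steps.

Table I compares the noise needed by Algorithm 1. Once $K\ge\tau^2\mu^2$, arbitrary losses need the same order of noise as the convex analysis. This is also the order that [1] obtains from secret random batches at sampling rate $1/\tau$.

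**Table I.** Order of $\sigma_e/\zeta$ sufficient for $\mu$-GDP over $K$ rounds.

| Analysis | Losses | Noise |
|---|---|---|
| Composition [15] | arbitrary | $\sqrt K/\mu$ |
| Amplification by iteration [2], [4] | convex, smooth, $\zeta$-Lipschitz, unclipped | $\sqrt{K/\tau}/\mu$ |
| Theorem 3 | arbitrary | $\sqrt{K/\tau}/\mu+K^{1/4}/\sqrt\mu$ |

## VII. Concluding Remarks

Clipping and Gaussian noise are enough for amplification by iteration. For a record used once, we determined the optimal Gaussian privacy parameter up to a constant, and the exact leading term of the limiting $(\epsilon,\delta)$ curve.

The gain in (4) requires small $\kappa$, and the universal constant from our proof is large. We have not shown that (6) is optimal across rounds, nor analyzed the convergence of Algorithm 1. The construction behind (7) changes the loss at every step and uses no weight decay. A fixed loss or positive weight decay may allow a smaller limit.

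## Appendix

### A. Preliminary transformation

After rescaling we may take $\sigma=1$ and $c=\kappa$. Let $G$ denote convolution with the standard Gaussian density. Fix $x$ and $S$, and put $U=\Pr[X_T\in S]=e^{-\Lambda}$.

Let $P_t$ be the law of $X_t$. Let $R_t$ be the law at time $t$ of the chain with the same start and maps but zero drift. Conditioned on $X_T\in S$, the iterate $X_t$ has law $\nu_t=h_tP_t$, where
$$h_t(z)=\Pr[X_T\in S\mid X_t=z]/U\le e^\Lambda.$$
Define
$$H_t=\mathrm{KL}(\nu_t\|P_t)\le\Lambda,\qquad E_t=\mathrm{KL}(\nu_t\|R_t).$$
We repeatedly use the variational formula
$$\mathrm{KL}(\nu\|P)=\sup_g\Big\{\int g\,d\nu-\log\int e^g\,dP\Big\}, \tag{8}$$
in which smooth, compactly supported $g$ suffice.

**Lemma 3.** If $D_\alpha(P\|Q)\le\alpha m^2/2$ for all $\alpha>1$, then every law $\nu$ satisfies
$$\sqrt{2\,\mathrm{KL}(\nu\|Q)}\le\sqrt{2\,\mathrm{KL}(\nu\|P)}+m.$$

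*Proof.* Taking $g=(\alpha-1)\log(dP/dQ)$ in (8) gives $\mathrm{KL}(\nu\|Q)\le\frac{\alpha}{\alpha-1}\mathrm{KL}(\nu\|P)+\alpha m^2/2$. Minimize over $\alpha$. ∎

Lemmas 2(a) and 3, applied in both directions, give
$$\big|\sqrt{2H_t}-\sqrt{2E_t}\big|\le\kappa\sqrt t. \tag{9}$$

### B. Key bounds

**Lemma 4.** For $1\le j<T$ and $\vartheta\ge0$,
$$\frac{j+1}{j+1+\vartheta}E_{j+1}-\frac{j}{j+\vartheta}E_j\le\frac12\Big(\sqrt{2(H_{j+1}-H_j)}+\kappa\Big)^2. \tag{10}$$

*Proof.* For $r\in[0,1]$, let $\pi_r$ be the image of $R_j$ under $A_j$, convolved with $\mathcal N(0,rI)$. Log-Sobolev constants do not increase under 1-Lipschitz maps and are subadditive under convolution. The Gaussian inequality of [12] therefore gives
$$\mathrm{Ent}_{\pi_r}(f^2)\le2(j+r)\int\|\nabla f\|^2\,d\pi_r.$$

Let $g$ be smooth with compact support. Let $f_r$ be $e^g$ convolved with $\mathcal N(0,(1-r)I)$, and put $q=q_r=1+\vartheta/(j+r)$. Differentiation gives
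$$\frac{d}{dr}\log\|f_r\|_{L^{q}(\pi_r)}=\frac{q-1}{q^2\int f_r^q\,d\pi_r}\Big(2\int\|\nabla f_r^{q/2}\|^2d\pi_r-\frac{\mathrm{Ent}_{\pi_r}(f_r^q)}{j+r}\Big)\ge0.$$
Hence $\|Ge^g\|_{L^{q_0}(\pi_0)}\le\|e^g\|_{L^{q_1}(R_{j+1})}$.

Now work under the conditioned chain. Let $J$ be the expected relative entropy of the law of $X_{j+1}$ given $X_j$, with respect to $\mathcal N(A_j(X_j),I)$. Two applications of (8) give
$$\int g\,d\nu_{j+1}\le J+\int\log(Ge^g)\circ A_j\,d\nu_j\le J+\frac{E_j}{q_0}+\frac1{q_1}\log\int e^{q_1g}\,dR_{j+1}.$$
Taking the supremum over $g$ shows that the left side of (10) is at most $J$.

The conditioned transition has density $h_{j+1}(\cdot)/h_j(X_j)$ with respect to $\mathcal N(A_j(X_j)+b_j(X_j),I)$. Its expected relative entropy with respect to this Gaussian is $H_{j+1}-H_j$. Lemma 3 and Minkowski's inequality then give $\sqrt{2J}\le\sqrt{2(H_{j+1}-H_j)}+\kappa$. ∎

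The next lemma says that conditioning on the last iterate has little effect on early iterates.

**Lemma 5.** For $1\le s\le t\le T$,
$$(2H_s/s)^{1/4}\le(2H_t/t)^{1/4}+\sqrt\kappa\,\big(\log(t/s)+3\big). \tag{11}$$

*Proof.* Put $\hat H_j=2H_j/\kappa^2$ and $\hat E_j=2E_j/\kappa^2$.

*Step (i): a comparison sequence.* Set $\omega_t=\max\{2,(\hat H_t/t)^{1/4}\}$ and write $w_j=\omega_j^2$. For $j=t-1,\dots,s$, let $a=\sqrt{1+1/j}$. Define $p>0$ by the first equation below, and $w_j$ by the second:
$$w_{j+1}=p^2+1+2p/a,\qquad w_j=p^2+1+2pa.$$
Since $w_{j+1}\ge4$, we have $1\le p\le\omega_{j+1}\le p+1\le\omega_j$. Therefore
$$\omega_j-\omega_{j+1}=\frac{2p(a-1/a)}{\omega_j+\omega_{j+1}}\le\frac1{\sqrt{j(j+1)}}\le\log\frac{j+1}{j}+\frac1{2j}-\frac1{2(j+1)}.$$
Summing gives
$$\omega_s\le\omega_t+\log(t/s)+\tfrac12. \tag{12}$$
Because $(j+1)/a=ja$, direct expansion also gives
$$(j+1)(w_{j+1}-1)-j(w_j-1)=p^2,\qquad (j+1)w_{j+1}^2-jw_j^2=(p^2-1)^2. \tag{13}$$

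*Step (ii): two properties of the deviations.* Let $\tilde H_j=\hat H_j-jw_j^2$ and $\tilde E_j=\hat E_j-j(w_j-1)^2$. If $\tilde E_j\le0$, then (9) gives
$$\tilde H_j\le\tilde E_j+2j\Big(\sqrt{\hat E_j/j}-(w_j-1)\Big)\le\tilde E_j.$$
Consequently, for every $\lambda\in[0,1]$,
$$\tilde H_j>\lambda\tilde E_j\quad\Longrightarrow\quad\tilde E_j>0\ \text{ and }\ \tilde H_j>0. \tag{14}$$

Next use (10) with $\vartheta=2\sqrt{j(j+1)}/p$. Its two coefficients become $p^2/(w_{j+1}-1)$ and $p^2/(w_j-1)$. For every $v$,
$$v^2\ge(1-p^{-2})(v+1)^2-(p^2-1),$$
since the difference is $((v+1)/p-p)^2$. Taking $v=(\hat H_{j+1}-\hat H_j)^{1/2}$ gives
$$\hat H_{j+1}-\hat H_j\ge\lambda^+\hat E_{j+1}-\lambda^-\hat E_j-(p^2-1),$$
where
$$\lambda^+=\frac{p^2-1}{w_{j+1}-1},\qquad\lambda^-=\frac{p^2-1}{w_j-1}.$$
By (13), this is equivalent to
$$\tilde H_{j+1}-\lambda^+\tilde E_{j+1}\ge\tilde H_j-\lambda^-\tilde E_j. \tag{15}$$

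*Step (iii): propagation.* Let $\lambda_j=\frac{(\omega_j-1)^2-1}{\omega_j^2-1}\in[0,1)$. The bounds on $p$ give $\lambda^-\le\lambda_j$ and $\lambda_{j+1}\le\lambda^+\le1$.

Suppose that $\tilde H_j>\lambda_j\tilde E_j$. Then $\tilde E_j>0$ by (14), so both sides of (15) are positive. A second use of (14) gives $\tilde E_{j+1}>0$, and hence $\tilde H_{j+1}>\lambda_{j+1}\tilde E_{j+1}$. Continuing to time $t$ would give $\tilde H_t>0$, contrary to the choice of $\omega_t$. Therefore $\tilde H_s\le\lambda_s\tilde E_s$.

Put $v=(\hat H_s/s)^{1/2}$. By (9), $\hat E_s\le s(v+1)^2$, so
$$v^2-w_s^2\le\lambda_s(v+w_s)(v-w_s+2).$$
It follows that $v-w_s\le2\lambda_s/(1-\lambda_s)\le\omega_s$, and so $\sqrt v\le\omega_s+\frac12$. Together with (12), this proves (11). ∎

**Lemma 6.** Let $p>2$ and $256\kappa^2ps\le1$. Every bounded measurable $g$ satisfies
$$\|\nabla_x\,\mathbb E g(X_s)\|\le5\sqrt{p/s}\;\|g\|_{L^{p/(p-2)}(P_s)}. \tag{16}$$

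*Proof.* Put $p'=p/(p-1)$.

*Step (i): no drift.* Let $Z$ be the result of $k$ noisy steps without drift, started at $m$. For $g\ge0$ with $\mathbb Eg(Z)>0$, let $\nu$ be the law of $Z$ reweighted by $g$. Let $H$ be its relative entropy with respect to the law of $Z$.

If $Z'$ starts at $m'$, then (8) and Lemmas 2(b) and 3 give
$$\log\mathbb Eg(Z')\ge\int\log g\,d\nu-\frac12\Big(\sqrt{2H}+\frac{\|m-m'\|}{\sqrt k}\Big)^2,$$
with equality at $m'=m$. Thus $\|\nabla_m\log\mathbb Eg(Z)\|\le\sqrt{2H/k}$.

Let $r=\|g(Z)\|_{p'}/\|g(Z)\|_1$. Then $H\le p\log r$, because $\mathrm{KL}\le D_{p'}$. Also $\sqrt{2\log r}\le r$. Splitting a general $g$ into its positive and negative parts, we obtain
$$\|\nabla_m\mathbb Eg(Z)\|\le2\sqrt{p/k}\,\|g(Z)\|_{p'}. \tag{17}$$

*Step (ii): Duhamel expansion.* Let $V_j(m)$ be the mean of $g(X_s)$ when the chain is restarted with $X_j=m+\xi_j$. Define
$$N_s=G|g|^{p'},\qquad N_j=G(N_{j+1}^*\circ A_j),\qquad N^*(m)=\max_{\|b\|\le\kappa}N(m+b).$$
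We show by backward induction on $j$ that
$$\|\nabla V_j\|\le4\sqrt{p/(s-j+1)}\;N_j^{1/p'}. \tag{18}$$

Let $Z_j=m+\xi_j,Z_{j+1},\dots,Z_s$ evolve without drift. Telescoping gives
$$V_j(m)=\mathbb Eg(Z_s)+\sum_{i=j}^{s-1}\mathbb E\,r_i(Z_i),\qquad r_i=V_{i+1}\circ(A_i+b_i)-V_{i+1}\circ A_i.$$
The induction hypothesis gives $|r_i|\le4\kappa\sqrt{p/(s-i)}\,(N_{i+1}^*\circ A_i)^{1/p'}$. Since $N\le N^*$, both $\mathbb EN_{i+1}^*(A_i(Z_i))$ and $\mathbb E|g(Z_s)|^{p'}$ are at most $N_j(m)$. With $n=s-j+1$, inequality (17) yields
$$\|\nabla V_j\|\le N_j^{1/p'}\Big(2\sqrt{p/n}+8\kappa p\sum_{k=1}^{n-1}\frac1{\sqrt{k(n-k)}}\Big).$$
The sum is at most $4$, and $32\kappa p\le2\sqrt{p/n}$ by hypothesis. This proves (18).

*Step (iii): change of measure.* Choosing measurable maximizers in $N^*$ shows that $N_1(x)=\mathbb E|g(X_s')|^{p'}$ for another clipped chain $X'$ with the same start and maps. By Lemma 2(a), the law of $X_s'$ has divergence $D_p\le2p\kappa^2s\le1/128$ from $P_s$. Hölder's inequality gives
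$$N_1(x)^{1/p'}\le e^{1/128}\|g\|_{L^{(p')^2}(P_s)}.$$
Since $(p')^2\le p/(p-2)$, (16) follows. ∎

### C. Proof of Theorem 1

We have $\nabla\log U=\mathbb E[\xi_1\mid X_T\in S]$. Formula (8) with linear $g$ therefore gives $\|\nabla\Lambda\|\le\sqrt{2H_1}$. Lemma 5 with $s=1$, together with $H_t\le\Lambda$, proves (2).

For (3), we first show that
$$\|\nabla\Lambda\|\le C\sqrt{H_s/s}\qquad\text{if } s=1\ \text{ or }\ 256\kappa^2s(8+\Lambda)\le1. \tag{19}$$
The case $s=1$ was just proved. Otherwise, hold the function $h=h_s$ fixed, so that $\nabla\log U=\nabla_x\mathbb Eh(X_s)$. Write
$$h=1+h^\circ+\int_2^\infty\mathbf 1\{h>r\}\,dr,\qquad h^\circ=\min(h,2)-1.$$
Since $(h^\circ)^2\le4(h\log h-h+1)$, we have $\|h^\circ\|_{L^2(P_s)}\le2\sqrt{H_s}$. Lemma 6 with $p=4$ bounds the contribution of $h^\circ$ by $20\sqrt{H_s/s}$.

Let $\pi(r)=P_s(h>r)$, which vanishes for $r>e^\Lambda$. At level $r$, apply Lemma 6 with $p=8+\log r$. By Cauchy–Schwarz, the integral contributes at most
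$$\frac5{\sqrt s}\int_2^\infty\sqrt p\,\pi^{1-2/p}\,dr\le\frac5{\sqrt s}\Big(\int_2^\infty p\,\pi\,dr\Big)^{1/2}\Big(\int_2^\infty\pi^{1-4/p}\,dr\Big)^{1/2}.$$
The first integral on the right is at most $13\int_1^\infty\pi\log r\,dr\le13H_s$. For the second, separating the cases $\pi\ge r^{-4}$ and $\pi<r^{-4}$ gives $\pi^{1-4/p}\le e^{16}\pi+r^{-2}$. Since $\int_0^\infty\pi\,dr=1$, that integral is at most a universal constant. This proves (19).

Now choose
$$t=\min\Big\{T,\Big\lceil\frac{1+\Lambda}{\kappa^2}\Big\rceil\Big\},\qquad s=\min\Big\{t,\max\Big\{1,\Big\lfloor\frac1{256\kappa^2(8+\Lambda)}\Big\rfloor\Big\}\Big\}.$$
Then $t/s\le1+512(1+\Lambda)(8+\Lambda)$ and $\Lambda/t\le\Lambda/T+\kappa^2$. Substituting (11) into (19) gives (3). ∎

### D. Proof of Theorem 4

**Part (i).** Zero drift forces $\mu\ge\Delta/\sqrt T$. For the other bound we may assume $\kappa\le1$. Start at $\pm\Delta/2$, take $b_t(z)=\kappa\,\mathrm{sign}(z)$, and define
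$$\psi(z)=\mathrm{sign}(z)(1-e^{-2\kappa|z|}).$$
We have $\psi(z)\ge1-e^{-2\kappa z}$ on $\mathbb R$. Hence $\mathbb E\psi(z+\kappa+\xi)\ge\psi(z)$ for $z>0$.

For the chain started at $\Delta/2$, the density of $X_t$ at any $z>0$ is at least its density at $-z$. This follows by induction from $\varphi_1(z'-z-\kappa)\ge\varphi_1(z'+z+\kappa)$ for $z,z'>0$. Since $\psi$ and the drift are odd, $\mathbb E\psi(X_t)$ is nondecreasing in $t$.

By symmetry, the total variation distance between the two outputs is at least
$$\mathbb E\psi(X_T)\ge\mathbb E\psi(\Delta/2+\xi)=\int_0^{\Delta/2}2\kappa\,\mathbb Ee^{-2\kappa|r+\xi|}\,dr\ge e^{-4}\kappa\Delta.$$
The last step is Jensen's inequality. A $\mu$-GDP pair has total variation distance at most $\mu$, which proves (i).

**Part (ii).** By the *tail function* of a signed measure we mean the map sending $z$ to the mass of $(z,\infty)$.

*Step (i): the moving threshold.* Start the chains at $\Delta$ and $0$, with laws $P_t$ and $Q_t$. The density of $e^{-\epsilon}P_1-Q_1$ changes sign once, from negative to positive. If $e^{-\epsilon}P_t-Q_t$ does so at $z_t$, choose $b_t(z)=\kappa\,\mathrm{sign}(z-z_t)$.

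After this drift, the positive part lies strictly to the right of the negative part. The ratio of their Gaussian convolutions increases from $0$ to $\infty$, so there is again exactly one sign change.

Let $F_t$ be the tail function of $e^{-\epsilon}P_t-Q_t$, after translating this measure to the right by $\kappa(t-1)$. In these coordinates the negative mass stays in place and the positive mass moves by $2\kappa$. Put $M_gF(z)=\max_{0\le h\le g}F(z-h)$. Since $F_t$ is unimodal,
$$F_{t+1}=GM_{2\kappa}F_t.$$
Both operators are monotone, $GM_gF\ge M_gGF$, and $M_gM_{g'}=M_{g+g'}$. Therefore
$$F_{t+n}\ge M_{2\kappa n}G^nF_t. \tag{20}$$
Also, $\sup F_t$ is nonincreasing in $t$, and $(\epsilon,\delta)$-DP implies $\delta\ge\sup F_T$.

*Step (ii): an invariant.* Let $\theta=\min(1,\chi)$. Let $W_{t,y}$ be the tail function of the density
$$\varphi_t(r)\big(\theta\mathbf 1\{r\ge y\}-\mathbf 1\{r<y\}\big).$$
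It is nonincreasing in $y$. Call a pair $(t,\omega)$ *attained* if
$$F_t\ge M_{2\kappa\eta t}\,W_{t,\kappa t\omega^2}.$$
Set
$$t_0=1+\big\lceil\eta^{-4}\kappa^{-2}\log(4/\theta)+\Delta/\kappa\big\rceil,\qquad\omega_0^2=\epsilon/\chi+4.$$
For $r\ge\kappa t_0\omega_0^2$ we have $e^{-\epsilon}\varphi_{t_0}(r-\Delta)\ge(1+\theta)\varphi_{t_0}(r)$. Applying (20) from time $1$ shows that $(t_0,\omega_0)$ is attained.

*Step (iii): lowering $\omega$.* Let $(t,\omega)$ be attained, with $t\ge t_0$ and $\omega^2\ge2$. We claim that $(t',\omega')$ is attained, where
$$t'=\lceil t/(1-\eta)\rceil,\qquad\omega'^2=\omega^2+2\eta-2\eta(1-\eta)\omega.$$
Put $n=t'-t\ge\eta t'$, $g=2\kappa\eta t$, $y=\kappa t\omega^2$ and $v=\kappa\omega\sqrt t$.

The operator $M_g$ shifts the positive part of the measure defining $W_{t,y}$ by $g$. By Gaussian conditioning, $G^nM_gW_{t,y}$ is therefore the tail function of a density that is at least $\varphi_{t'}(r)(\Gamma(r)-1)$, where
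$$\Gamma(r)=\theta\,e^{g(r-g/2)/t'}\;\bar\Phi\Big(\Big(\frac yt-\frac{r-g}{t'}\Big)\sqrt{\frac{tt'}{n}}\Big).$$

The function $\Gamma$ is positive and increasing. At $r=\kappa t'\omega'^2$, the argument of $\bar\Phi$ is at most $2(1-\eta)\sqrt\eta\,v\le v$. The exponent is at least $2\eta(1-\eta)v^2$, because $\omega'^2-\eta\ge(1-\eta)\omega^2$. Using $\bar\Phi(a)\ge\frac12e^{-a^2/2-a}$ for $a\ge0$, and $v^2\ge\eta^{-4}\log(4/\theta)$, we get
$$\Gamma(\kappa t'\omega'^2)\ge\frac\theta2\exp\big(2\eta^2(1-\eta)v^2-v\big)\ge2.$$
Thus $G^nM_gW_{t,y}\ge W_{t',\kappa t'\omega'^2}$, and (20) proves the claim.

Each application lowers $\omega$ by at least $\eta(1-\eta-1/\omega)$. This is at least $\eta(1-2\eta)$ while $\omega\ge1/\eta$, and at least $\eta/6$ while $\omega^2\ge2$. Each application multiplies $t+1/\eta$ by at most $1/(1-\eta)\le e^{\eta/(1-\eta)}$. Since $W_{t,y}$ is monotone in $y$, the pair $(t_*,\sqrt2)$ is attained for some $t_*\ge t_0$ with
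$$\kappa^2t_*\le C_\eta B\exp\Big(\frac{\sqrt{\epsilon/\chi}}{1-3\eta}\Big). \tag{21}$$

*Step (iv): all later times.* Put $v=\kappa\sqrt{t_*}$ and $g=2\kappa\eta t_*$. Then $F_{t_*}$ dominates the tail function of an atom at $2\kappa t_*+g$ minus $\mathcal N(0,t_*)$. The atom has mass
$$\theta\bar\Phi(2v)\ge\frac\theta2e^{-2v^2-2v}\ge4e^{-(2+\eta)v^2}.$$

Evolve this comparison measure as follows. At each time $j\ge t_*$, move all mass above $s_j=\kappa(t_*+j)+g/2$ to the right by $2\kappa$, and then apply $G$. The move turns any tail function $F$ into one that is at most $M_{2\kappa}F$. Hence $F_j$ continues to dominate.

Relative to $s_j$, the atom follows a Gaussian random walk with drift $\kappa$, started at $g/2$, for as long as it stays above the threshold. By the exponential martingale inequality, it ever falls below with probability at most $e^{-\kappa g}\le\frac12$. The negative part has relative drift $-\kappa$ while it is below the threshold. It ever rises above with probability at most
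$$\int e^{2\kappa(r-s_{t_*})}\varphi_{t_*}(r)\,dr=e^{-(2+2\eta)v^2}.$$
For every $j\ge t_*$ it follows that
$$F_j(s_j)\ge2e^{-(2+\eta)v^2}-e^{-(2+2\eta)v^2}\ge e^{-3v^2}.$$
Since $\sup F_t$ is nonincreasing, $\delta\ge e^{-3\kappa^2t_*}$ for every $T$. Substituting (21) and enlarging $C_\eta$ gives (7). ∎
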